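# HOW FAST CAN FEEDBACK OVERTURN A TRUE MODEL?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cho and Kasa rank models by survival times that are exponential in the inverse of the learning gain $\eta$. They remark that feedback could hasten the escape of a true model, and we determine by how much. Consider a correctly specified regression with Gaussian errors, estimated by exact discounted least squares from an accurate and well-identified start. No feedback with polynomially bounded regressors produces an escape before $(1-o(1))\eta^{-1}\log(1/\eta)$ periods. In Sargent's economy, the expectations-augmented Phillips curve attains this bound. At that date its estimates leave any fixed neighborhood of the truth, the inflation target moves away from zero by almost half the natural rate, and a recursive Lagrange multiplier test rejects at any fixed threshold above its resting level. The misspecified static Phillips curve, started at its self-confirming equilibrium, passes the same test for longer than any power of $1/\eta$. All statements hold with probability tending to one as $\eta\to0$.

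JEL Classification Numbers: C12, D83, E58

## 1. INTRODUCTION

A policymaker who has found the right model still has to keep it. If he discounts old data, he must keep relearning its coefficients, and the only new data are those generated by his own policy. Good policy need not generate informative data.

Cho and Kasa study a policymaker who estimates a model with constant gain $\eta$, tests it every period, and replaces it when it fails.[^1] Their selection theorem compares survival times of order $\exp(S/\eta)$. They observe that feedback may work against a true model, but do not measure the effect. One of their examples seems to point the other way. In Sargent's (1999) economy, a central bank begins to regress unemployment separately on its inflation target and on the inflation surprise. This model is correct, and from a simulation they conclude that it stabilizes inflation "forever."

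We show that, under exact discounted least squares, this model is asymptotically as fragile as a true model can be. Let shocks be Gaussian, and let the Bank start with the information from a randomized trial of length $1/\eta$. As $\eta\to0$, with probability tending to one, the model lasts

$$(1+o(1))\,\eta^{-1}\log(1/\eta)$$

periods (Theorem 4.7). The leading term is the same whether we wait for an escape of the estimates, a large movement in the target, or a rejection. It does not depend on the size of the escape, or on the test threshold once that exceeds the statistic's resting level.

From such a start, no correctly specified Gaussian regression with polynomially bounded regressors escapes sooner, whatever the feedback (Proposition 3.2). The misspecified static Phillips curve outlasts every power of $1/\eta$. So if each model is restarted near its equilibrium when adopted, validation between the two delivers Nash inflation over long polynomial horizons (Corollary 5.2).

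Three lines of earlier work are related. Cho, Williams, and Sargent (2002) and Williams (2019) study escapes when the regressors have a nonsingular moment matrix at the equilibrium. That condition fails here.

Without discounting, policy can settle down so quickly that learning stops. See Lai and Robbins (1982), Keskin and Zeevi (2018), and, for general smooth decision rules, Kaji, Kandori, and Yamamoto (2026). The first stage of our argument is a discounted counterpart of this effect.

Closest to our result is the adaptive control literature. It has long known that forgetting without excitation causes estimator "windup" and bursts (Fortescue, Kershenbaum, and Ydstie (1981), Anderson (1985)). Tsakalis (1997) derives worst-case performance bounds from bursting, and Patzelt and Pawelzik (2011) connect a controller's loss of information to heavy-tailed errors. The qualitative mechanism belongs to that literature. Our contribution is the sharp date of a burst of fixed size, under i.i.d. noise and a vanishing gain, and its consequence for validation. We know of no earlier result giving this date.

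Section 2 sets out the example, and Section 3 proves the general lower bound. Section 4 shows that the example attains it. Section 5 treats the static Phillips curve, and Section 6 concludes. Four technical lemmas are proved in the appendix.

[^1]: References to their sections and assumptions are to the working paper. A revised version appeared as Cho and Kasa (2015).

## 2. AN EXAMPLE

2.1. **Learning the Natural Rate Model.** The Bank chooses a target $x_n$, which the public observes. Inflation and unemployment are

$$\pi_n=x_n+\sigma_\pi v_n,\qquad u_n=r-\chi(\pi_n-x_n)+\varepsilon_n. \tag{2.1}$$

Here $r,\chi,\sigma_\pi>0$, and the $v_n$ and $\varepsilon_n$ are independent standard normals. Let $z_n=(1,v_n)'$. The Bank regresses $u_n$ on $\phi_n=(1,v_n,x_n)'$, so the true coefficient vector is $\beta^*=(r,-\chi\sigma_\pi,0)'$.

With $\lambda=1-\eta$ and forecast error $\xi_n=u_n-\beta_{n-1}'\phi_n$, discounted least squares is[^2]

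$$R_n=\lambda R_{n-1}+\eta\phi_n\phi_n',\qquad \beta_n=\beta_{n-1}+\eta R_n^{-1}\phi_n\xi_n. \tag{2.2}$$

Write $\alpha_n$ and $\gamma_n$ for the first and third entries of $\beta_n$. Minimizing the perceived mean of $u^2+\pi^2$ gives

$$x_{n+1}=-\alpha_n\gamma_n/(1+\gamma_n^2). \tag{2.3}$$

The Bank monitors the Lagrange multiplier statistic of Cho and Kasa's footnote 14,

$$\hat\sigma_n^2=\lambda\hat\sigma_{n-1}^2+\eta\xi_n^2,\qquad \theta_n=\lambda\theta_{n-1}+\eta\,\xi_n^2\,\phi_n'R_n^{-1}\phi_n/\hat\sigma_n^2, \tag{2.4}$$

starting from $\hat\sigma_0^2=1$ and $\theta_0=0$. Throughout, $L=\log(1/\eta)$.

**Assumption 2.1.** *For a fixed $V>0$, the initial values are deterministic and satisfy*

$$\|R_0-\operatorname{diag}(1,1,V)\|\le\sqrt{\eta L},\qquad |\beta_0-\beta^*|\le\sqrt{\eta L},\qquad |\gamma_0|\ge\eta .$$

Suppose the Bank first draws its target independently from $N(0,V)$ for $\lceil1/\eta\rceil$ periods. Its sample moments and least squares estimates then satisfy these inequalities with probability tending to one.

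2.2. **The Mechanism.** This subsection is informal. Let $J$ be the precision of the estimate of $\gamma$, and let $y$ be the gap between the target and its recent average. Roughly,

$$J_n\approx\lambda J_{n-1}+y_{n-1}^2,\qquad y_n\approx y_{n-1}(1-r\varepsilon_n/J_n).$$

When $J$ is large, the multiplier has a negative mean logarithm. The target freezes, and $J$ decays from order $1/\eta$ to order one in $L/\eta$ periods. When $J$ is small, the multiplier is explosive and ordinary shocks move policy a long way.

The main difficulty is to show that estimation noise does not replenish $J$ along the way. A standard error calculation suggests that it would: it gives $y^2\approx1/J$, and hence a steady state with $J$ of order $\eta^{-1/2}$. We prove that $J$ falls straight through this level.

## 3. A GENERAL LOWER BOUND

Let $\bar n=\lfloor2L/\eta\rfloor$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $\eta\to0$. Positive constants $c,C$ do not depend on $\eta$ or the date, and may change between lines. We write $X=\tilde O(Y)$ for $|X|\le L^CY$. The gain is always taken small enough.

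**Lemma 3.1.** *Let $\varepsilon_n$ be standard normal and independent of the past and of the vector $\phi_n$. Let $S_n=\lambda S_{n-1}+\phi_n\phi_n'$ and $Y_n=\lambda Y_{n-1}+\phi_n\varepsilon_n$, with $S_0\succ0$ and $Y_0$ deterministic. W.h.p., for all $n\le\bar n$,*

$$\sqrt{Y_n'S_n^{-1}Y_n}\le\sqrt{Y_0'S_0^{-1}Y_0}+\sqrt{4L+\log\frac{\det S_n}{\det(\lambda^nS_0)}}. \tag{3.5}$$

*Proof.* Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) gives the following. Take predictable vectors $X_i$ and $V_0\succ0$, and put $V_n=V_0+\sum_{i\le n}X_iX_i'$ and $Y=\sum_{i\le n}X_i\varepsilon_i$. With probability at least $1-\delta$,

$$Y'V_n^{-1}Y\le2\log(1/\delta)+\log(\det V_n/\det V_0).$$

As in Russac, Vernade, and Cappé (2019), we apply this to weighted data. Fix $n$ and take $X_i=\lambda^{n-i}\phi_i$, $V_0=\lambda^nS_0$ and $\delta=\eta^2$. Then $\lambda^nS_0\preceq V_n\preceq S_n$. The triangle inequality and a union bound over $n$ give (3.5). □

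**Proposition 3.2.** *Let $u_n=\beta^{*\prime}\phi_n+\varepsilon_n$ be any regression of fixed dimension, with errors as in Lemma 3.1, estimated by (2.2). Suppose $cI\preceq R_0\preceq CI$ and $|\beta_0-\beta^*|\le\sqrt{\eta L}$. Fix $\rho>0$, and let $\tau$ be the first date with $|\beta_n-\beta^*|>\rho$. If w.h.p. $|\phi_n|\le\eta^{-C}$ for all $n\le\min(\tau,\bar n)$, then w.h.p.*

$$\eta\tau\ge L-2\log L .$$

*Proof.* Lemma 3.1 applies to $S_n=R_n/\eta$ and $Y_n=S_n(\beta_n-\beta^*)$. It gives $(\beta_n-\beta^*)'S_n(\beta_n-\beta^*)=O(L)$ for $n\le\min(\tau,\bar n)$. If also $\eta n\le L-2\log L$, then $S_n\succeq\lambda^nS_0\succeq cL^2I$. Hence $|\beta_n-\beta^*|^2=O(1/L)$, and $n\ne\tau$. □

The regressors may depend on past estimates in any way, so the bound covers arbitrary feedback through them.

## 4. ANALYSIS

We return to (2.1)–(2.4) under Assumption 2.1. Fix $\rho>0$, $\bar x\in(0,r/2)$ and $\bar\theta>2$. The three *barriers* are

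$$|\beta_n-\beta^*|>\rho,\qquad |x_{n+1}|>\bar x,\qquad \theta_n>\bar\theta .$$

4.1. **A Recursive Representation.** Partition $S_n=R_n/\eta$, with $A_n$ of size $2\times2$, as

$$S_n=\begin{pmatrix}A_n&A_nb_n\\ b_n'A_n&J_n+b_n'A_nb_n\end{pmatrix},\qquad b_n=\begin{pmatrix}m_n\\ \eta B_n\end{pmatrix}.$$

Thus $b_n$ is the coefficient in a regression of past targets on $z$, and $J_n$ is the residual variation that identifies $\gamma$.

Let $\zeta_n$ be the first two entries of $\beta_n-\beta^*$, plus $b_n\gamma_n$. Put $r_n=r+\zeta_{n,1}$ and $M_n=J_n\gamma_n$. Define also

$$k_n=A_n^{-1}z_n,\quad w_n=1-z_n'k_n,\quad d_n=x_n-b_{n-1}'z_n,\quad \tilde\varepsilon_n=\varepsilon_n-\zeta_{n-1}'z_n,\quad g_n=\frac{w_nd_n^2}{J_n}.$$

Partitioned inversion turns (2.2) into

$$\begin{aligned}b_n&=b_{n-1}+k_nd_n,& J_n&=\lambda J_{n-1}+w_nd_n^2,\\ \zeta_n&=\zeta_{n-1}+k_n\tilde\varepsilon_n,& M_n&=\lambda M_{n-1}+w_nd_n\tilde\varepsilon_n,\end{aligned} \tag{4.6}$$

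and gives

$$\xi_n=\tilde\varepsilon_n-\gamma_{n-1}d_n,\qquad \gamma_n-\gamma_{n-1}=\frac{w_nd_n\xi_n}{J_n},\qquad \phi_n'S_n^{-1}\phi_n=z_n'k_n+w_ng_n. \tag{4.7}$$

Let $y_n=x_{n+1}-m_n$. Since $\alpha_n=r_n-m_n\gamma_n$, the policy rule becomes

$$d_{n+1}=y_n-\eta B_nv_{n+1},\qquad y_n=-\frac{W_n}{J_n(1+\gamma_n^2)},\qquad W_n=r_nM_n+m_nJ_n. \tag{4.8}$$

Write $\sigma_n^2=y_n^2+\eta^2B_n^2$ for the conditional second moment of $d_{n+1}$. Let $j_n=\lambda^nJ_0$, so that $J_n\ge j_n$ and $J_0\sim V/\eta$. Let $\mathcal F_n$ be the history through date $n$, and let $\mathcal F_n^-$ be generated by $\mathcal F_{n-1}$ and $v_n$.

Call step $n$ *moderate* if $|v_n|,|\varepsilon_n|\le L$. Call date $n$ *regular* if:

- (R1) step $n$ is moderate, or $n=0$;
- (R2) $\|\eta A_n-I\|\le\sqrt\eta L$, and $|\eta\sum_{i\le n}\lambda^{n-i}f_i|\le\eta^{1/4}$ for both $f_i=\varepsilon_i^2-1$ and $f_i=\varepsilon_i^2|z_i|^2-2$;
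- (R3) $|\zeta_n|\le\sqrt\eta\,(L\lambda^n+\log L)$;
- (R4) $J_n\gamma_n^2\le L^2$ and $B_n^2\le L^2J_n$.

**Lemma 4.1.** *W.h.p. every date $n\le\bar n$ is regular.*

If date $n-1$ is regular and $|v_n|\le L$, then

$$k_n=\eta z_n+\tilde O(\eta^{3/2}),\qquad w_n=1-\tilde O(\eta),\qquad \tilde\varepsilon_n=\varepsilon_n+\tilde O(\sqrt\eta). \tag{4.9}$$

The nonnegative supermartingales below are set to zero at the first step that is not moderate.

4.2. **The Loss of Identification.** Let $n_1$ be the first date with $j_n\le\eta^{-0.49}$. The next lemma carries the system past the level $\eta^{-1/2}$.

**Lemma 4.2.** *W.h.p., $|d_n|\le\eta^{0.39}$ for all $n\le n_1$, and*

$$J_{n_1}-j_{n_1}+W_{n_1}^2+B_{n_1}^2\le\eta^{-1/4}.$$

Call a date $n\ge n_1$ *good* if it is regular, $J_n\le2\eta^{-0.49}$, and $|m_n|\le\eta^{1/4}$.

On the events of Lemmas 4.1 and 4.2, the first date in $[n_1,\bar n]$ that is not good must violate the bound on $J$. Indeed, while that bound holds, summing the recursion for $J$ gives $\sum_{i\le n}d_i^2=\tilde O(\eta^{-0.49})$. By Cauchy–Schwarz,

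$$|m_n|\le|m_0|+2\eta\sum_{i\le n}|d_i|=\tilde O(\eta^{0.255}).$$

We now construct a Lyapunov function. Let

$$G_n=J_n-(1-L^{-20})j_n,\qquad H_n=G_n+W_n^2+B_n^2.$$

The variable $G_n$ obeys the same recursion as $J_n$. We always have $H_n\ge L^{-20}J_n$, and at good dates $H_n=\tilde O(J_n)$. Put

$$\kappa=1-\frac1L,\qquad N_n=\big(W_n^2+\eta^2J_n^2H_n\big)^{1/2},\qquad U_n=\big(N_n^\kappa+\mu\sqrt{H_n}\big)^{1/2},$$

and let $J_*=(\log L)^{2/3}$. Powers below one are the usual device for multiplicative noise (Kesten (1973)). Taking $\kappa$ this close to one keeps $N^\kappa$ comparable to $N$ on all polynomial scales.

**Lemma 4.3.** *There is a constant $\mu\in(0,1]$ with the following property. If date $n-1$ is good and $J_{n-1}\ge J_*$, then $U_{n-1}\le CH_{n-1}^{1/4}$ and*

$$\mathsf E[U_n;\ \text{step $n$ moderate}\mid\mathcal F_{n-1}]\le U_{n-1}\exp\Big(-\frac\eta4+\frac{C\eta}{J_{n-1}}+\eta^{1.004}\Big). \tag{4.10}$$

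Let $n_2$ be the first date with $j_n\le J_*$. Then $\eta n_2=L-O(\log J_*)$.

**Proposition 4.4.** *(a) W.h.p., $J_n\le(1+L^{-10})j_n$ for all $n\le n_2$, and no barrier is crossed by date $n_2$.*

*(b) There is a constant $K\ge2$ with the following property. Start at a good stopping time $\nu$ with $J_*\le J_\nu\le2L$. Stop at the first date that is not good or has $J_n<J_*$. With conditional probability at least $1-1/L$,*

$$J_n\le L^K\quad\text{and}\quad\eta(n-\nu)\le K\log L$$

*up to and including that date, for as long as the steps are moderate.*

*Proof.* (a) We have $\sum_{n<n_2}\eta/j_n=O(1/J_*)$. By (4.10), $U_n/j_n^{1/4}$ is a supermartingale on $[n_1,n_2]$, up to a bounded deterministic factor, when stopped at the first date that is not good. Lemma 4.2 makes its initial value $O(L^{-5})$.

Since $U_n\ge\sqrt\mu H_n^{1/4}$, the maximal inequality gives $H_n\le L^{-10}j_n$ through the stopping date, w.h.p. This implies the bound on $J_n$, so every date in $[n_1,n_2]$ is good. For $n\le n_1$, the bound on $J_n$ follows from Lemma 4.2.

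Next, $\gamma_n=o(1)$ for $n\le n_2$. Before $n_1$ this follows from (R4), and afterwards from $|r_n\gamma_n|\le|W_n|/J_n+|m_n|$. Also $\zeta_n$ and $b_n$ are $o(1)$. Hence the first two barriers are not crossed.

Lemma 4.2 and (4.8) give $|d_n|\le L^{-5}$ for $n\le n_2$. Thus $|\xi_n-\varepsilon_n|\le L^{-4}$, and $\hat\sigma_n^2=1+o(1)$ by (R2). Since $1-g_n=\lambda J_{n-1}/J_n$,

$$\sum_{n\le n_2}g_n\le\log(J_{n_2}/j_{n_2})\le L^{-10}.$$

By (4.7) and (R2),

$$\theta_n\le(1+o(1))\,\eta\sum_{i\le n}\lambda^{n-i}\varepsilon_i^2|z_i|^2+o(1)\le2+o(1).$$

(b) By (4.10), the stopped process $e^{\eta(n-\nu)/5}U_n$ is a supermartingale. It starts below $L^C$, so it stays below $L^{C+1}$ with probability at least $1-1/L$. Now use $U_n\ge cL^{-5}J_n^{1/4}$ and $J_n\ge\lambda J_*$. □

4.3. **Bursts.** Let $T$ be the first date $n\ge n_2$ that is not good or has $J_n\notin[e^{-J_*},L^K]$. Note that $e^{-J_*}\ge2/L$. If $n_2<n\le T$ and $|v_n|\le L$, then (4.8) and (R4) give

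$$d_n=-\frac{r_{n-1}\gamma_{n-1}}{1+\gamma_{n-1}^2}+O(\eta^{1/4}),\qquad \gamma_{n-1}^2\le L^3. \tag{4.11}$$

This has three consequences:

- $|d_n|\le r+1$.
- If $|d_n|\le\eta^{1/4}$, then $\gamma_{n-1}=\tilde O(\eta^{1/4})$.
- If $|\gamma_{n-1}|>1$, then $|d_n|\ge L^{-2}$.

We must exclude the possibility that the target stays frozen while $J$ keeps falling.

**Lemma 4.5.** *The probability that $T\le\bar n$ and $J_T<e^{-J_*}$ tends to zero.*

So new information has to arrive while $J$ is small, and its arrival moves the estimate.

**Proposition 4.6.** *Let $\nu$ be a stopping time with $n_2\le\nu<T$, $J_\nu\le2J_*$ and $|\gamma_\nu|\le1$. Define an attempt to run from $\nu$ until $J$ exceeds $L$ or $\lceil3J_*/\eta\rceil$ periods have passed. With conditional probability at least $p_\eta=L^{-o(1)}$, either $T$ arrives or all three barriers are crossed during the attempt.*

*Proof.* Let $\delta=(\log L)^{-2}$. We count the arrival of $T$ as a success at every stage.

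*Step 1: reaching $\delta<|\gamma|\le1$ with $J\le5J_*$.* We may suppose $|\gamma_\nu|\le\delta$. Let $\nu'$ be the first $n>\nu$ at which $|\gamma_n|>\delta$, or $\sum_{i=\nu+1}^ng_i\ge1/2$, or $n=T$.

Before $\nu'$ we have $\prod(1-g_i)\ge1/2$, and so $e^{-J_*}\le J_n\le4J_*\lambda^{n-\nu}$. Therefore $\nu'-\nu\le2J_*/\eta$. Also $J_{\nu'}\le5J_*$ unless $\nu'=T$.

Consider a step $n\le\nu'$ with $|v_n|\le L$. Given $\mathcal F_n^-$, the variable $\gamma_n$ is normal. Its variance $a_n$ and mean $\bar\gamma_n$ satisfy

$$a_n=\frac{w_ng_n}{J_n}\le2e^{J_*},\qquad |\bar\gamma_n-\gamma_{n-1}|\le g_n\delta+\sqrt{a_n}\,|\zeta_{n-1}'z_n|,\qquad |\bar\gamma_n|\le2\delta .$$

Put $t_n=a_n/(16\delta^2)$ and $f(\gamma)=\exp(-\gamma^2/(32\delta^2))$. A Gaussian integral gives

$$\mathsf E[f(\gamma_n)\mid\mathcal F_n^-]\le f(\bar\gamma_n)(1+t_n)^{-3/8}.$$

The function $f$ is $C/\delta$-Lipschitz, and $\sqrt{t_n}\,|\zeta_{n-1}'z_n|=o(1)$. Using the arithmetic-geometric mean inequality when $t_n\le1$, we obtain

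$$f(\gamma_{n-1})-\mathsf E[f(\gamma_n)\mid\mathcal F_n^-]\ge c\min(t_n,1)-Cg_n-C(\zeta_{n-1}'z_n)^2 .$$

Sum over these steps. Since $0\le f\le1$ and $\sum g_n\le3/2$, (R3) gives

$$\mathsf E\sum\min(t_n,1)\le CJ_*(\log L)^2.$$

Suppose $\nu'<T$ and $|\gamma_{\nu'}|\le\delta$. Then $\sum g_n\ge1/2$, so $\sum t_n\ge c/(J_*\delta^2)$. By Markov's inequality, this happens with every $t_n<1$ with probability $O(J_*^2\delta^2(\log L)^2)=o(1)$. At the first step with $t_n\ge1$, the conditional probability of $|\gamma_n|\le\delta$ is at most $1/5$. Hence, with probability at least $3/4$, either $|\gamma_{\nu'}|>\delta$ or $\nu'=T$.

It remains to control the overshoot. We have

$$\mathsf P(\delta<|\gamma_n|\le1\mid\mathcal F_n^-)\ge ce^{-J_*/2}\,\mathsf P(|\gamma_n|>\delta\mid\mathcal F_n^-).$$

If $a_n\ge1/16$, this holds because the density on $[1/2,1]$ is at least $c/\sqrt{a_n}$. Otherwise it holds because the tail beyond $1$ is at most half the tail beyond $1/2$. Summing over $n$, Step 1 succeeds with probability at least $ce^{-J_*/2}$.

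*Step 2: crossing the first two barriers.* Let $\Gamma=1+\rho$. Until $|\gamma_n|>\Gamma$, require

$$\gamma_n/\gamma_{n-1}\in[1+1/J_*,\ 1+2/J_*].$$

This takes $O(J_*\log(1/\delta))$ steps. Along such a path, (4.11) makes $|d_n|$ comparable to $|\gamma_{n-1}|$. Summing a geometric series gives $c\delta^2\le J_n\le CJ_*$.

By (4.7), each requirement confines $\xi_n$ to an interval of length at least $c\delta^2/J_*$ inside $[-C,C]$. Given $\mathcal F_n^-$, $\xi_n$ is normal with bounded mean and unit variance. So the whole path has probability at least $\exp(-CJ_*(\log\log L)^2)$.

The path ends beyond the first barrier. On the way, $|\gamma_n|$ comes within $2/J_*$ of one. At that date $|x_{n+1}|=r/2+o(1)>\bar x$.

*Step 3: rejection.* At the next step require $J_*^{0.6}\le\xi_n\le J_*^{0.6}+1$. This has probability at least $\exp(-CJ_*^{1.2})$. If $n<T$, then

$$\eta\sum_{i\le n}\lambda^{n-i}(\xi_i-\varepsilon_i)^2=\tilde O(\eta+\eta J_n)=o(1),$$

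so $\hat\sigma_n^2=1+o(1)$. Since $g_n\ge c/J_*$, (4.7) gives $\theta_n\ge cJ_*^{0.2}>\bar\theta$.

The three steps fit inside the attempt. Each has probability $\exp(-o(\log L))$, by the choice of $J_*$. □

Repeating the attempt gives the main result.

**Theorem 4.7.** *Consider (2.1)–(2.4) under Assumption 2.1. Fix $\rho>0$, $\bar x\in(0,r/2)$ and $\bar\theta>2$. Let $\tau$ be any one of*

$$\min\{n:|\beta_n-\beta^*|>\rho\},\qquad \min\{n:|x_{n+1}|>\bar x\},\qquad \min\{n:\theta_n>\bar\theta\}.$$

*Then for every $a\in(0,1)$,*

$$\lim_{\eta\to0}\mathsf P\big(L-\log L\le\eta\tau\le L+L^a\big)=1 .$$

*In particular, $\eta\tau/\log(1/\eta)\to1$ in probability.*

*Proof.* The lower bound is Proposition 4.4(a). For the upper bound, begin an attempt at $n_2$, which is admissible w.h.p. An attempt that ends before $T$ ends with $J\le2L$. We then find the next starting date as follows.

If $J<J_*$ and $|\gamma|\le1$, start at once.

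If $J<J_*$ and $|\gamma|>1$, wait. By (4.11), $J$ rises by at least $L^{-4}/4$ per period while this state persists. One of the other two cases therefore arises within $L^5$ periods.

If $J\ge J_*$, wait for the first date $n$ with $J_n<J_*$, and apply Proposition 4.4(b). At that date $J$ has decreased, so $w_nd_n^2\le2\eta J_*$. By (4.11) and (4.7), $|\gamma_n|\le1$, and a new attempt can start.

Run $k=\lceil L^{a/2}\rceil$ such cycles. Outside an event of probability $k/L$, every application of Proposition 4.4(b) succeeds. Each cycle then lasts $O(\eta^{-1}\log L)$ periods and keeps $J\le L^K$.

By Lemmas 4.1, 4.2 and 4.5, w.h.p. $T$ does not arrive during these cycles. They end by date $(L+L^a)/\eta$. The probability that all $k$ attempts take place and fail is at most $(1-p_\eta)^k$, which tends to zero. □

4.4. **Discussion.** The theorem implies $\eta\log\tau\to0$ in probability. On the scale that Cho and Kasa use to rank models, the true model scores zero. A higher fixed threshold does not change even the leading term of its lifetime. The condition $\bar\theta>2$ places the threshold above the statistic's resting level. That level is two although there are three regressors, because one direction receives almost no information.

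This does not contradict their selection theorem under its stated assumptions. Their Assumption 3.4 requires a unique stable self-confirming equilibrium. Here every $\gamma$ supports one, with $\alpha=r(1+\gamma^2)$ and $x=-r\gamma$, and the moment matrix is singular at each. The theorem shows that exponential survival does not extend to the correctly specified model of their Section 5.1.2, even when the Bank starts almost at the truth.

## 5. ANOTHER EXAMPLE

Now let the Bank fit Sargent's static Phillips curve in the same economy. It uses (2.2)–(2.4) with $\phi_n=(1,\pi_n)'$ and $\beta_n=(\alpha_n,\gamma_n)'$. The self-confirming equilibrium is $\beta^e=(r(1+\chi^2),-\chi)'$, with the Nash target $\chi r$. Its moment matrix $R^e$ is nonsingular. This model treats inflation surprises as evidence about the effects of policy, so it never runs short of apparent information.

The next bound is a standard consequence of the mean ODE method. We include a proof because it must cover (2.4) with unbounded shocks.

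**Proposition 5.1.** *Start the static model at $(\beta^e,R^e)$. Fix $\rho>0$, $\bar\theta>2$ and $q>0$. W.h.p., $|\beta_n-\beta^e|\le\rho$ and $\theta_n\le\bar\theta$ for all $n\le\eta^{-q}$.*

*Proof.* Raising $\theta_0$ to $2$ can only hasten rejection. The state $\Xi_n=(\beta_n,R_n,\hat\sigma_n^2,\theta_n)$ then starts at $\Xi^e=(\beta^e,R^e,1,2)$. W.h.p. every step up to $\eta^{-q}$ is moderate. Near $\Xi^e$, such steps satisfy

$$\Xi_n=\Xi_{n-1}+\eta F(\Xi_{n-1},v_n,\varepsilon_n)+\tilde O(\eta^2),$$

where $F$ is smooth in the state and polynomial in the shocks. The mean of $F$ vanishes at $\Xi^e$. Its Jacobian there is block triangular, with eigenvalues $-1$ and $-1/(1+\chi^2)$.

Given a small ball around $\Xi^e$, we can therefore choose a smaller ball and a time $t$ with the following property. ODE paths from the smaller ball stay within half the larger radius, and at time $t$ they lie within half the smaller radius.

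Stop the process when it leaves the larger ball. On a block of $\lfloor t/\eta\rfloor$ periods, Burkholder's inequality bounds the $p$th moment of the maximal martingale error by $O(\eta^{p/2})$. Take $p>2q$. Gronwall's inequality and a union bound then show that w.h.p. every block stays in the larger ball and ends in the smaller one. □

**Corollary 5.2.** *Let the model class consist of these two Phillips curves, tested against a common $\bar\theta>2$. After a rejection, draw the next model independently with fixed positive probabilities. Whenever a model is adopted, initialize it as in Assumption 2.1 or Proposition 5.1. Let the horizon $h_\eta$ satisfy $\eta h_\eta/L\to\infty$ and $h_\eta\le\eta^{-q}$ for some $q$.*

*Then the fraction of periods in which the true model is used tends to zero in probability. The fraction in which the target lies in any given neighborhood of $\chi r$ tends to one.*

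*Proof.* The number of spells before the static model is first drawn has a geometric tail that does not depend on $\eta$. By Theorem 4.7, each lasts at most $2L/\eta$ periods w.h.p. By Proposition 5.1, the static model then lasts for the rest of the horizon. □

## 6. CONCLUDING REMARKS

Feedback can reduce the escape time of a true Gaussian regression, started from accurate and well-identified estimates, to $\eta^{-1}\log(1/\eta)$ periods. With polynomially bounded regressors it can do no more. In Sargent's economy the limit is reached because a Bank that believes in policy neutrality stops varying its target and then forgets the evidence for neutrality. The vertical Phillips curve in Cho and Kasa's Section 5.2 avoids this problem by imposing neutrality.

Our results concern first passage from a favorable start, and they hold in probability. We have not treated arbitrary initial beliefs, the lagged version of (2.2), or expected lifetimes. Bounds on expected lifetimes would be the natural route to an infinite-horizon version of Corollary 5.2.

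[^2]: Cho and Kasa's update (3.10) uses $R_{n-1}$ in place of $R_n$. We use the timing that computes discounted least squares exactly, and we impose no projection facility.

## APPENDIX

A.1. **Proof of Lemma 4.1.** Gaussian tails and a union bound give (R1). For (R2), use Bernstein's inequality for the matrix and Rosenthal's inequality with a high moment for the two averages. Then take a union bound over dates.

For (R3), note from (4.6) that

$$A_n\zeta_n=\lambda^nA_0\zeta_0+\sum_{i\le n}\lambda^{n-i}z_i\varepsilon_i,\qquad \zeta_0=O(\sqrt{\eta L}).$$

Condition on a sequence $(v_i)$ that satisfies the matrix bound in (R2). Cut $[0,\bar n]$ into $O(L)$ blocks of length at most $1/\eta$. If a block ends at $\ell$, the partial sums of $\lambda^{\ell-i}z_i\varepsilon_i$, $i\le\ell$, have independent centered Gaussian increments. Their total covariance is at most $A_\ell\preceq2I/\eta$.

By Lévy's inequality, their maximal norm exceeds $(\log L)/(6\sqrt\eta)$ with probability $o(1/L)$. Within the block, $\lambda^{n-\ell}\le3$ and $\|A_n^{-1}\|\le2\eta$. This proves (R3).

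For (R4), observe that

$$(\beta_n-\beta^*)'S_n(\beta_n-\beta^*)=\zeta_n'A_n\zeta_n+J_n\gamma_n^2,\qquad \lambda^nS_0\succeq\eta^2I .$$

If this quadratic form is at most $L^2$ before date $n$, then $|x_i|\le\eta^{-2}$ for $i\le n$. The logarithm in (3.5) is then $O(L)$, so the form is $O(L)$ at date $n$. Induction gives the first inequality.

For the second, apply Lemma 3.1 with regressors $(1,x_n)'$ and noise $v_n$. Let $\tilde S$ be the submatrix of $S=S_n$ on indices $\{1,3\}$, and let $Y=(S_{12},S_{32})'$. We obtain $Y'\tilde S^{-1}Y=O(L)$. Computing $(S^{-1})_{22}$ in two ways gives

$$\frac1{S_{22}}+\frac{\eta^2B_n^2}{J_n}\le(A_n^{-1})_{22}+\frac{\eta^2B_n^2}{J_n}=\frac1{S_{22}-Y'\tilde S^{-1}Y}.$$

Since $S_{22}\sim1/\eta$, it follows that $B_n^2=O(LJ_n)$. □

A.2. **Proof of Lemma 4.2.** Put

$$q_n=r\gamma_n+m_n,\qquad s=\eta^{0.49},\qquad Q_n=(q_n^2+s^2)^{1/2}.$$

Let $T_1$ be the first date that is irregular, or has $|q_n|>\eta^{0.4}$, or has $|\eta B_n|>s$. Fix $n\le\min(T_1,n_1)$, and omit the subscript $n-1$.

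By (R4), $\gamma=\tilde O(\eta^{0.245})$. Also $y=-(q+\zeta_1\gamma)/(1+\gamma^2)$, where $\zeta_1\gamma=\tilde O(\eta^{0.745})$. Hence

$$Q^2/2-Cs^2\le\sigma^2\le CQ^2.$$

On moderate steps, $d_n=\tilde O(Q)=\tilde O(\eta^{0.4})$. It follows that $J-j=\tilde O(\eta^{-0.2})$, so $J\le2j$.

On a moderate step, (4.6), (4.7) and (4.9) give

$$q_n-q=\frac rJd_n(\varepsilon_n-\zeta'z_n)-\frac{\eta q}{1+\gamma^2}-\eta^2Bv_n+\tilde O(\eta^{1.13}Q).$$

In particular, $q_n-q=\tilde O(\eta^{0.49}Q)$. The function $F(q)=(q^2+s^2)^{1/4}$ satisfies

$$qF'\ge0,\quad |F'|\le Q^{-1/2},\quad F''=\tfrac34s^2Q^{-7/2}-\tfrac14Q^{-3/2},\quad |F'''|\le CQ^{-5/2}.$$

The moderate event is symmetric in each shock. Taylor's formula therefore yields

$$\mathsf E[F(q_n);\ \text{moderate}\mid\mathcal F_{n-1}]\le F(q)\Big(1+\frac{C|\zeta|}j-\frac c{j^2}+\eta^{1.1}\Big)+\frac{C\sqrt s}{j^2}.$$

By (R3), the multiplier is at most

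$$1+2\eta^{1.1}+\big(C\sqrt\eta\,(\log L)/j-c/j^2\big)^+ .$$

The last term vanishes unless $j\ge c/(\sqrt\eta\log L)$. Its sum over dates is thus a geometric sum of order $(\log L)^2$. The product of the multipliers is therefore $\eta^{-o(1)}$.

The initial value and the additive terms total $O(\eta^{0.225})$. By the maximal inequality, w.h.p. the stopped process $F(q_n)$ never exceeds $\eta^{0.2}$. So $T_1$ is not caused by $q$.

Next, on moderate steps,

$$\eta B_n=\lambda\eta B+\eta\big[v_ny+(1-v_n^2)\eta B\big]+\tilde O(\eta^{1.9}).$$

The bracket has conditional mean zero, and conditional $p$-norm $O(\eta^{0.4})$ for each $p$. Burkholder's inequality and a union bound give $|\eta B_n-\lambda^n\eta B_0|\le\eta^{0.89}$ for all $n\le\min(T_1,n_1)$, w.h.p.

Since $\eta B_0=\tilde O(\sqrt\eta)$, $T_1$ is not caused by $B$ either. Hence $T_1>n_1$ w.h.p.

Finally, $\lambda^{n_1}=O(\eta^{0.51})$, so $B_{n_1}=O(\eta^{-0.11})$. At the same date $W=J(q+\zeta_1\gamma)=O(\eta^{-0.09})$ and $J-j=\tilde O(\eta^{-0.2})$. □

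A.3. **Proof of Lemma 4.3.** Omit the subscript $n-1$, and write $d,v,\varepsilon$ for $d_n,v_n,\varepsilon_n$. Put $s=\eta J\sqrt H$ and $X=U^2$. By (4.8),

$$\sigma\le N/J,\qquad \eta^2\le s\le N\le2\sqrt H\le\eta^{-1/2}.$$

Thus $N^\kappa$ is within constant factors of $N$, and $\mu\sqrt H\le X\le C\sqrt H$. At a good date we also have

$$|m|\sqrt H=\tilde O(\eta^{0.005}),\qquad \sqrt\eta\,J\le2\eta^{0.01},\qquad J=\tilde O(H). \tag{A.12}$$

*Step 1: removing small terms.* Define

$$\hat W=W+rd\varepsilon,\qquad \hat H=\lambda G+d^2+\hat W^2+(B+vd)^2,\qquad \hat X=\psi(\hat W)+\mu\sqrt{\hat H},$$

where $\psi(t)=(t^2+s^2)^{\kappa/2}$. Let $\mathcal E=\eta^{0.005}(N/J^2+\eta\sqrt H)$. By (4.6),

$$W_n=\lambda W+\lambda k_{n,1}(\tilde\varepsilon_nM+dJ)+r_nw_nd\tilde\varepsilon_n+m_nw_nd^2 .$$

Since $|M|\le C(|W|+|m|J)$, on a moderate step

$$W_n-\hat W=\tilde O\Big(\eta N+\eta|m|J+\frac{\sqrt\eta N}J+\frac{\eta^{1/4}N^2}{J^2}\Big)=\tilde O(\mathcal E),$$

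using (A.12). Similarly, $B_n=B+vd+\tilde O(\mathcal E)$ and $G_n\le\lambda G+d^2$. The triangle inequality gives $\sqrt{H_n}\le\sqrt{\hat H}+\tilde O(\mathcal E)$, and also

$$\big|\sqrt{\hat H}-\sqrt H\big|\le\eta\sqrt H+|d|(1+r|\varepsilon|+|v|). \tag{A.13}$$

As $J_n\le J+d^2$, it follows that $\eta J_n\sqrt{H_n}\le s+\tilde O(\mathcal E)$. The map $t\mapsto t^\kappa$ is $e^2$-Lipschitz on $[\eta^2,\infty)$, so $U_n^2\le\hat X+\tilde O(\mathcal E)$. Since $\hat X\ge\mu\sqrt{\lambda G}\ge L^{-C}X$, on a moderate step

$$U_n\le\sqrt{\hat X}+\tilde O(\mathcal E)/U. \tag{A.14}$$

In Steps 2–4, expectations are conditional on $\mathcal F_{n-1}$ and run over all shocks. The constants there do not depend on $\mu$.

*Step 2: the mean of $\sqrt{\hat H}$.* We have $\mathsf E[vd]=-\eta B$ and $\mathsf E[v^2d^2]\le3\sigma^2$. So $\mathsf E\hat H\le\lambda H+\eta W^2+(4+r^2)\sigma^2$. By concavity,

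$$\mathsf E\sqrt{\hat H}-\sqrt H\le-\tfrac12\eta\sqrt H+\eta N+C\sigma^2/\sqrt H. \tag{A.15}$$

*Step 3: the mean of $\psi(\hat W)$.* The variable $D=rd\varepsilon$ has mean zero and variance $r^2\sigma^2$. Also

$$\psi''(t)=\kappa(t^2+s^2)^{\kappa/2-2}\big[(2-\kappa)s^2-(t^2+s^2)/L\big].$$

Use Taylor's formula when $|D|\le N/2$, and the Lipschitz bound otherwise. This gives

$$\mathsf E\psi(\hat W)-\psi(W)\le\frac{C\sigma^2s^2}{N^3}-\frac{c\sigma^2}{LN}+\frac CN\,\mathsf E[D^2;\,|D|>N/2].$$

Since $|y|\le N/J$ and $|\eta B|\le s$,

$$\mathsf P(|D|>N/2)\le2e^{-cJ^2}+C(s/N)^4 .$$

By Cauchy–Schwarz, the truncated expectation is at most $C\sigma^2(e^{-cJ^2}+s^2/N^2)$. Because $J\ge J_*$, we have $e^{-cJ^2}=o(1/L)$. The third term is therefore absorbed by the first two.

Now $\sigma^2s^2/N^3\le s/J^2=\eta\sqrt H/J$. By (R4), $\sigma^2\ge y^2\ge(N^2-s^2)/(4L^4J^2)$. Hence

$$\mathsf E\psi(\hat W)-\psi(W)\le\frac{C\eta\sqrt H}J-\frac{cN}{L^5J^2}. \tag{A.16}$$

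*Step 4: the gain from concavity.* For small $\mu$,

$$\mathsf E\big(\sqrt{\hat X}-\sqrt X\big)^2\ge c\,(\sigma^2-5\eta^2H)/\sqrt H. \tag{A.17}$$

The right side is negative unless $|y|\ge2\eta\sqrt H$, so assume this inequality. Then $|y|\ge2|\eta B|$ and $|W|\ge2s$.

On the event $\{|v|\le1,\ 1\le|\varepsilon|\le2\}$ we have $r|y|/2\le|D|\le|W|/2$. It follows that $|\psi(\hat W)-\psi(W)|\ge c|y|$. By (A.13), $|\sqrt{\hat H}-\sqrt H|\le C|y|$ on the same event. So for small $\mu$, $|\hat X-X|\ge c|y|$ there, while $X,\hat X\le C\sqrt H$. This proves (A.17).

*Step 5: conclusion.* Fix $\mu$ so small that (A.17) offsets $\mu$ times the last term of (A.15). Then

$$\begin{aligned}2U\big(\mathsf E\sqrt{\hat X}-U\big)&=\mathsf E(\hat X-X)-\mathsf E\big(\sqrt{\hat X}-\sqrt X\big)^2\\ &\le-\frac{\eta X}2+\frac{C\eta X}J+C\eta N-\frac{cN}{L^5J^2}.\end{aligned}$$

By (A.12), the last term absorbs $C\eta N$ and the $N/J^2$ part of the error in (A.14). The rest of that error contributes at most $\eta^{1.004}X$. This gives (4.10). □

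A.4. **Proof of Lemma 4.5.** We use an elementary case of the small-ball inequality for polynomials (see Carbery and Wright (2001)). Let $f\ne0$ have degree at most three, and let $\|f\|$ be its largest coefficient in absolute value. If $t$ is normal with variance one and mean in $[-1,1]$, then

$$\mathsf E\,(\|f\|/|f(t)|)^{1/4}\le C. \tag{A.18}$$

To see this, factor $f$ over its complex roots $t_i$. The ratio is at most $C\prod_i(1+|t_i|)/|t-t_i|$. Each factor is at most $1+(1+|t|)/|t-\operatorname{Re}t_i|$, whose $3/4$ moment is uniformly bounded. Now apply Hölder's inequality.

*Step 1: an expanding variable.* Call step $n$ *calm* if $n_2<n\le T$, $J_{n-1}\le1$, $|v_n|\le L$ and $|d_n|\le\eta^{1/4}$. This event belongs to $\mathcal F_n^-$. By (4.11), it implies $|\gamma_{n-1}|\le1$. With $p_n=(A_n^{-1})_{11}$, define

$$Z_n=r_nW_n-p_nM_n(J_n+M_n^2/J_n)=-J_n(1+\gamma_n^2)(r_ny_n+p_nM_n).$$

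At a calm step, put $k=k_{n,1}$, $D=w_nd_n$, $M^\circ=\lambda M_{n-1}$, and

$$W^\circ=r_{n-1}M^\circ+m_nJ_n,\qquad \Lambda=r_{n-1}D+kM^\circ .$$

As functions of $t=\tilde\varepsilon_n$,

$$r_n=r_{n-1}+kt,\qquad M_n=M^\circ+Dt,\qquad W_n=W^\circ+\Lambda t+kDt^2.$$

So $Z_n=f(t)$ for a cubic $f$ with $\mathcal F_n^-$-measurable coefficients. The first three coefficients are

$$\begin{aligned}f_0&=r_{n-1}W^\circ+O(\eta|M^\circ|),\\ f_1&=r_{n-1}\Lambda+kW^\circ+O(\eta|D|),\\ f_2&=k\Lambda+r_{n-1}kD+O(\eta D^2).\end{aligned}$$

Here $k\sim\eta$, so $\eta|M^\circ|=O(|\Lambda|+|D|)$. The formula for $f_2$ gives $\eta|D|=O(\|f\|+\eta|\Lambda|)$. The formula for $f_0$ then gives the same bound for $\eta|W^\circ|$. Finally, the formula for $f_1$ gives $|\Lambda|=O(\|f\|)$. Thus

$$|\Lambda|+\eta^2|M_{n-1}|\le C\|f\|. \tag{A.19}$$

By the Sherman–Morrison formula, $\lambda k_n=w_nA_{n-1}^{-1}z_n$. So $\Lambda/w_n$ is affine in $v_n$, with $\mathcal F_{n-1}$-measurable coefficients. Its intercept is $r_{n-1}y_{n-1}+p_{n-1}M_{n-1}$, which is at least $|Z_{n-1}|/(2J_{n-1})$ in absolute value.

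*Step 2: pathwise bounds.* Consider the three ratios

$$\frac{|M_{n-1}|+|d_n|}{|M_n|},\qquad \frac{\eta^2|M_{n-1}|}{|Z_n|},\qquad \frac{|Z_{n-1}|}{J_{n-1}|Z_n|}.$$

Replace the first by one unless date $n-1$ is regular and $|v_n|\le L$. Replace the others by one unless step $n$ is calm. The remaining denominators are almost surely nonzero, since $M_0\ne0$.

By (A.18) and (A.19), each ratio has a bounded $1/4$ moment given $\mathcal F_{n-1}$. For the third, apply (A.18) first to $\tilde\varepsilon_n$ and then to $v_n$.

Now use Markov's inequality and a union bound over intervals. W.h.p., the product of any one ratio over any interval $(i,n]\subset[0,\bar n]$ is at most $e^{C(n-i)+12L}$. In particular, w.h.p., for $1\le i\le n\le\bar n$,

$$\log|M_n|\ge\log(|M_i|+|d_i|)-C(n-i)-CL. \tag{A.20}$$

Suppose also that steps $i+1,\dots,n$ are calm, and that $J\le e^{-J_*/3}$ throughout. Use the second ratio at step $i+1$ and the third thereafter. Since $Z_n=\tilde O(1)$, we obtain

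$$\log|M_i|\le-(n-i)J_*/4+CL. \tag{A.21}$$

*Step 3: an initial lower bound.* Let $\Theta_n=|\gamma_n|+|b_n|$. On the event of Proposition 4.4(a), $d_n=\tilde O(\Theta_{n-1})$ and $\xi_n=\tilde O(1)$ for $n\le n_2$. So, for some constant $K'\ge1$,

$$|\Theta_n-\Theta_{n-1}|\le L^{K'}\Theta_{n-1}/j_n.$$

Let $n'$ be the last date with $j_n\ge2L^{K'}$. Since $\Theta_0\ge\eta$, summing a geometric series gives $\Theta_{n'}\ge e^{-C/\eta}$.

By (4.8), $\Theta_{n'}\le C(|M_{n'}|+\sigma_{n'})$. By (A.18), w.h.p. $|d_{n'+1}|\ge\eta\sigma_{n'}$. Hence (A.20) gives $|M_{n'+1}|\ge e^{-C/\eta}$.

*Step 4: a contradiction.* Work on all these events, and suppose $T\le\bar n$ and $J_T<e^{-J_*}$. Let $\ell=\lfloor J_*/(2\eta)\rfloor$ and $i_0=T-\ell$. Since $J_n\ge\lambda J_{n-1}$, we have $J\le e^{-J_*/3}$ on $[i_0,T]$. In particular, $i_0>n_2$.

Summing the recursion for $J$ over this window gives $\sum d_n^2=O(J_*)$. So only $O(J_*\eta^{-1/2})$ of its steps are not calm.

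Suppose one of those lies in the first half of the window. Then some step $i$ with $|d_i|>\eta^{1/4}$ is followed by at least $\eta^{-1/3}$ consecutive calm steps. By (A.20), $\log|M_i|\ge-CL$, which contradicts (A.21). So the first half is entirely calm, and (A.21) gives

$$\log|M_{i_0}|\le-cJ_*^2/\eta=-c(\log L)^{4/3}/\eta. \tag{A.22}$$

Now let $i$ be the last date in $(n'+1,i_0]$ with $|d_i|>\eta$. If there is none, let $i=n'+1$. In both cases $\log|M_i|\ge-C/\eta$ and $J_i\le L^C$. Therefore

$$1/L\le J_{i_0}\le\lambda^{i_0-i}L^C+\eta,$$

which forces $i_0-i\le C\eta^{-1}\log L$. By (A.20), $\log|M_{i_0}|\ge-C\eta^{-1}\log L$. This contradicts (A.22). □
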